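\documentclass[10pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Face-Lattice Dichotomy for Sinkhorn Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sinkhorn layer turns scores on a sparse mask into a transport plan, and that plan determines a Markov kernel that carries gradients backward. Forde (2026) proved that this kernel contracts in one step, uniformly over all scores, exactly when every nonempty face of the transportation polytope has pairwise two-hop column overlap. That proof rests on the zero-temperature limit of entropic optimal transport. We prove the full theorem in two short paragraphs from one instance of the triangle inequality: if one plan dominates $\theta$ times another, then its contraction coefficient is within $1-\theta^2$ of $\theta^2$ times the other's. Comparing a plan with a vertex gives one direction. The other follows because every plan that is positive on the mask is the Sinkhorn plan of its own logarithm. The argument needs no entropy, no exposing directions, and no limit of optimizers. It also gives explicit constants in both directions and proves the multi-layer version of the theorem.
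\end{abstract}

\section{Introduction}

Sinkhorn attention rescales a matrix of exponentiated scores until its rows and columns meet prescribed budgets \citep{cuturi2013,sander2022}. A mask specifies which entries may be nonzero. At a fixed point, the derivative of one rescaling cycle is a Markov kernel on the columns, and its Dobrushin coefficient is the largest fraction of a zero-sum gradient that can survive one backward step.

Since scores change during training, one would like a bound on this coefficient that holds for all of them. The main theorem of \citet[Theorem~2]{forde2026} says when a bound below one exists: on every nonempty face of the polytope of feasible plans, any two columns must reach a common column in two hops.

Most of the work in that proof goes into steering Sinkhorn plans toward a face that violates the condition. It identifies Sinkhorn plans with entropy-regularized optimizers, chooses scores that expose the face, and scales them to infinity. It then shows that the optimizers converge to the maximum-entropy point of the face, and that this point is relatively interior. All of these steps disappear if we \emph{choose the plan first and read off the scores afterward}. What remains is to compare the kernels of two plans, and a single inequality does that for both directions.

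\paragraph{Contributions.}
The paper contains one proof and two by-products:
\begin{enumerate}[leftmargin=1.5em]
  \item \textbf{An elementary proof of the dichotomy (Sections~\ref{sec:comparison}--\ref{sec:dichotomy}).} The hypotheses and conclusions are those of the original theorem. The only outside fact used is that a polytope is the convex hull of its finitely many vertices.
  \item \textbf{Explicit constants (Section~\ref{sec:constants}).} The vertices alone decide whether contraction is uniform, and they determine the worst gap up to a factor quadratic in the dimension. When uniformity fails, scores of range $\log(1/\varepsilon)+O(1)$ bring the coefficient within $\varepsilon$ of one.
  \item \textbf{Multi-layer schedules (Section~\ref{sec:schedules}).} The same argument proves the criterion for products of kernels \citep[Theorem~3]{forde2026}.
\end{enumerate}

\paragraph{Scope.}
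As in the original theorem, the mask and the positive marginals are fixed, the scores are arbitrary real numbers, and kernels are evaluated at balanced plans. The mask need not be square, regular, or connected.

\paragraph{Relation to prior work.}
The dichotomy and its multi-layer form are due to \citet{forde2026}, whose proof is the only earlier one we know. It uses compactness for sufficiency and, for necessity, an entropic limit of the kind studied by \citet{cominetti1994} and \citet{weed2018}. Our ingredients are all familiar, and our contribution is to notice that they suffice. Recovering scores as the logarithm of a plan is standard in inverse optimal transport \citep{chiu2021}, and \citet{li2026} use it to chart the positive doubly stochastic matrices. The contraction coefficient comes from \citet{dobrushin1956}, and stochastic matrices with pairwise overlapping rows are the scrambling matrices of \citet{hajnal1958}. Subtracting a multiple of one kernel from another is the splitting idea of \citet{doeblin1938}. \citet[Proposition~5]{forde2026} already uses this splitting, for a different purpose, to obtain the upper half of our inequality \eqref{eq:comparison} relative to the uniform plan on a biregular mask. We use both halves, relative to vertices and to plans on a bad face.

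\section{How a Plan Determines Gradient Mixing}
\label{sec:setting}

Fix a mask $\Omega\subseteq[m]\times[n]$ and marginals $a\in\mathbb{R}^m_{>0}$, $b\in\mathbb{R}^n_{>0}$. A \emph{plan} is a nonnegative $m\times n$ matrix that vanishes outside $\Omega$ and has row sums $a$ and column sums $b$. The plans form the transportation polytope $\Pi=\Pi(a,b;\Omega)$. Inequalities between matrices are entrywise. Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[t]
  \centering
  \small
  \caption{\textbf{Recurring symbols.}}
  \label{tab:notation}
  \begin{tabular}{@{}ll@{}}
    \toprule
    Symbol & Meaning \\
    \midrule
    $\Pi;\ P^\circ$ & Polytope of plans; a fixed plan positive on all of $\Omega$ \\
    $P_\Omega(S)$ & Sinkhorn plan of the scores $S\in\mathbb{R}^\Omega$ \\
    $M(P);\ \tau$ & Column kernel of a plan; Dobrushin coefficient \\
    $\supp P;\ \Omega_F$ & Edges where $P$ is positive; union of these sets over a face $F$ \\
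    \bottomrule
  \end{tabular}
\end{table}

\begin{assumption}[Strict feasibility]
\label{ass:feasible}
Some plan $P^\circ\in\Pi$ is positive on every edge of $\Omega$.
\end{assumption}

This is the hypothesis of the original theorem. It implies the balance of row and column mass on each connected component, which is also listed there.

\subsection{Sinkhorn Plans and Their Kernels}

For scores $S\in\mathbb{R}^\Omega$, the \emph{Sinkhorn plan} $P_\Omega(S)$ is the plan $P\in\Pi$ of the form
\begin{equation}
\label{eq:sinkhorn}
  P_{ij}=\exp(S_{ij}+u_i+v_j)\qquad((i,j)\in\Omega)
\end{equation}
for some $u\in\mathbb{R}^m$ and $v\in\mathbb{R}^n$. Classically, there is exactly one such plan. This fact serves only to make the notation meaningful, and Appendix~\ref{app:setting} recalls its proof.

The \emph{kernel} of any plan $P$ is the $n\times n$ matrix
\begin{equation}
\label{eq:kernel}
  M(P)_{\alpha\gamma}=\sum_{i=1}^m\frac{P_{i\alpha}P_{i\gamma}}{b_\alpha a_i}.
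\end{equation}
Summing over $\gamma$ and then over $i$ shows that each row sums to one. For a Sinkhorn plan, $M(P)$ is the derivative kernel described in the introduction, but we need only the formula.

\subsection{The Dobrushin Coefficient and Two-Hop Overlap}

For any real $n\times n$ matrix $A$, put
\[
  \tau(A)=\frac12\max_{\alpha,\beta}\sum_\gamma|A_{\alpha\gamma}-A_{\beta\gamma}|.
\]
This is a maximum of seminorms, so it is a seminorm. If $A\ge0$ and every row sums to $s$, the identity $|x-y|=x+y-2\min\{x,y\}$ gives
\begin{equation}
\label{eq:tau}
  \tau(A)=s-\min_{\alpha,\beta}\sum_\gamma\min\{A_{\alpha\gamma},A_{\beta\gamma}\}\le s.
\end{equation}

An edge set $E\subseteq\Omega$ has \emph{pairwise two-hop column overlap}, or \emph{overlap} for short, if for all columns $\alpha,\beta$ there are a column $\gamma$ and rows $i,k$ such that $(i,\alpha),(i,\gamma),(k,\beta),(k,\gamma)\in E$. A nonempty face $F$ of $\Pi$, possibly $\Pi$ itself, has overlap if $\Omega_F=\bigcup_{P\in F}\supp P$ does.

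\section{From One Inequality to the Dichotomy}
\label{sec:main}

The first two subsections contain the entire proof. The refinements in the third are proved in Appendix~\ref{app:constants}.

\subsection{Comparing Two Plans}
\label{sec:comparison}

\begin{proposition}[Support and domination]
\label{prop:comparison}
Let $P,Q\in\Pi$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
  \item $\tau(M(P))<1$ if $\supp P$ has overlap, and $\tau(M(P))=1$ otherwise.
  \item If $P\ge\theta Q$ with $0\le\theta\le1$, then
  \begin{equation}
  \label{eq:comparison}
    \bigl|\tau(M(P))-\theta^2\,\tau(M(Q))\bigr|\le1-\theta^2.
  \end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:tau}, $\tau(M(P))\le1$, with strict inequality exactly when all $\alpha,\beta$ admit a $\gamma$ with $M(P)_{\alpha\gamma}>0$ and $M(P)_{\beta\gamma}>0$. By \eqref{eq:kernel}, this is the definition of overlap for $\supp P$.

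(b) By \eqref{eq:kernel}, the matrix $D=M(P)-\theta^2M(Q)$ is nonnegative, and its rows sum to $1-\theta^2$. The left side of \eqref{eq:comparison} is at most $\tau(D)$ by the triangle inequality, and $\tau(D)\le1-\theta^2$ by \eqref{eq:tau}.
\end{proof}

\subsection{The Dichotomy}
\label{sec:dichotomy}

\begin{theorem}[Face-lattice dichotomy; Forde]
\label{thm:dichotomy}
Under Assumption~\ref{ass:feasible}, these two conditions are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
  \item Some constant $\rho=\rho(a,b,\Omega)<1$ satisfies $\tau(M(P_\Omega(S)))\le\rho$ for all $S\in\mathbb{R}^\Omega$.
  \item All nonempty faces of $\Pi$ have pairwise two-hop column overlap.
\end{enumerate}
When (ii) fails, each $\varepsilon>0$ admits scores $S\in\mathbb{R}^\Omega$ with $\tau(M(P_\Omega(S)))>1-\varepsilon$.
\end{theorem}

\begin{proof}
Suppose (ii) holds, and let $V_1,\dots,V_N$ be the vertices of $\Pi$. Each vertex is a face, so Proposition~\ref{prop:comparison}(a) shows that $\delta=\min_k\bigl(1-\tau(M(V_k))\bigr)$ is positive. Any plan $P$ is a convex combination of the vertices. Some weight is at least $1/N$, so $P\ge V_k/N$ for some $k$. Then \eqref{eq:comparison} with $\theta=1/N$ gives
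\[
  \tau(M(P))\le1-\delta/N^2,
\]
which proves (i).

Suppose instead that a nonempty face $F$ lacks overlap, and take any $Q\in F$. Then $\supp Q\subseteq\Omega_F$ also lacks overlap, so $\tau(M(Q))=1$. For $0<\theta<1$, the plan
\[
  P=\theta Q+(1-\theta)P^\circ
\]
is positive on $\Omega$. It is therefore the Sinkhorn plan of the finite scores $S_{ij}=\log P_{ij}$, since \eqref{eq:sinkhorn} holds with $u=0$ and $v=0$. As $P\ge\theta Q$, inequality \eqref{eq:comparison} gives
\[
  \tau(M(P_\Omega(S)))\ge2\theta^2-1.
\]
This exceeds $1-\varepsilon$ for $\theta$ close to one. Hence the last assertion holds, and (i) fails.
\end{proof}

\subsection{A Vertex Test and Explicit Constants}
\label{sec:constants}

Both halves of the proof are quantitative. Whether or not (ii) holds, write
\[
  \rho_*=\sup_{S\in\mathbb{R}^\Omega}\tau(M(P_\Omega(S))),
  \qquad
  \delta=\min_{V\text{ a vertex of }\Pi}\bigl(1-\tau(M(V))\bigr).
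\]

\begin{corollary}[Worst-case rate and score range]
\label{cor:constants}
Under Assumption~\ref{ass:feasible}:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
  \item We have $\rho_*=\sup_{Q\in\Pi}\tau(M(Q))$ and
  \[
    \frac{\delta}{(1+\dim\Pi)^2}\le1-\rho_*\le\delta.
  \]
  In particular, contraction is score-uniform exactly when every vertex has overlap.
  \item If $\rho_*=1$ and $0<\varepsilon<1$, then $\tau(M(P_\Omega(S)))>1-\varepsilon$ for some $S$ with
  \[
    \max_\Omega S_{ij}-\min_\Omega S_{ij}\le\log\frac{4\max_i a_i}{\varepsilon\min_\Omega P^\circ_{ij}}.
  \]
\end{enumerate}
\end{corollary}

\section{Multi-Layer Schedules and Regular Masks}
\label{sec:schedules}

Entrywise domination is preserved under products of nonnegative matrices, so several layers are no harder than one.

\subsection{Products of Kernels}

Take $K$ layers with a common column set $[n]$. Layer $t$ has its own mask, marginals, polytope $\Pi_t$, and kernel map $M_t$, and satisfies Assumption~\ref{ass:feasible}. Given edge sets $(E_1,\dots,E_K)$, say that $\alpha$ \emph{reaches} $\gamma$ if there are columns $\alpha=\alpha_K,\dots,\alpha_0=\gamma$ such that $\alpha_t$ and $\alpha_{t-1}$ share a row in $E_t$ for each $t$. The tuple has \emph{windowed pairwise product overlap} if any two columns reach a common column. For a tuple of faces, take $E_t=\Omega_{F_t}$.

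\begin{theorem}[Multi-layer dichotomy; Forde]
\label{thm:multilayer}
The coefficient $\tau(M_K(P_K)\cdots M_1(P_1))$ is bounded away from one over all tuples of Sinkhorn plans if and only if all tuples of nonempty faces $F_t$ of $\Pi_t$ have windowed pairwise product overlap.
\end{theorem}

The proof repeats Section~\ref{sec:main} with $\prod_t\theta_t^2$ in place of $\theta^2$ (Appendix~\ref{app:schedules}).

\subsection{Regular and Dense Masks}

Let $n\ge2$, let $\Omega\subseteq[n]\times[n]$ be a $d$-regular mask containing the diagonal, and let $a=b=\one/n$. We may take $P^\circ_{ij}=1/(nd)$ on $\Omega$. The plan $Q=I/n$ has $M(Q)=I$, so $\rho_*=1$. By Corollary~\ref{cor:constants}(b), scores of range at most $\log(4d/\varepsilon)$ push the coefficient above $1-\varepsilon$, whatever the size or expansion of the mask.

The dense mask $d=n$ provides a check by hand. With $J=\one\one^\top/n$, the plan constructed in the proof of Theorem~\ref{thm:dichotomy} satisfies $nP=\theta I+(1-\theta)J$. Thus $M(P)=\theta^2I+(1-\theta^2)J$, and the gap $1-\tau(M(P))$ equals $1-\theta^2$. The proof bounds this gap by $2(1-\theta^2)$.

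\section{Limitations and Conclusion}

\paragraph{Limitations.}
First, we do not identify the limit of $P_\Omega(LB)$ as $L\to\infty$ for a prescribed direction $B$. The zero-temperature lemma of \citet{forde2026} does so, but that information is not part of the dichotomy. Second, the vertex test is not an efficient algorithm, because there may be exponentially many vertices. Third, we do not claim that the factor $(1+\dim\Pi)^2$ is sharp.

\paragraph{Conclusion.}
Every plan dominates a fixed fraction of some vertex, and every plan is almost dominated by some Sinkhorn plan. Through inequality \eqref{eq:comparison}, these two observations are the two directions of the face-lattice dichotomy.

\appendix

\section{Details for Section~\ref{sec:setting}}
\label{app:setting}

Existence and uniqueness of the Sinkhorn plan are classical \citep{menon1968}. We recall a standard argument by convex minimization; see \citet{rothblum1989} for this approach.

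On the affine subspace $W=\{(S_{ij}+u_i+v_j)_{(i,j)\in\Omega}:u\in\mathbb{R}^m,\ v\in\mathbb{R}^n\}$ of $\mathbb{R}^\Omega$, consider
\[
  f(w)=\sum_{(i,j)\in\Omega}\bigl(e^{w_{ij}}-P^\circ_{ij}w_{ij}\bigr).
\]
Each summand is strictly convex. Since $P^\circ_{ij}>0$, it is also bounded below and tends to $+\infty$ as $|w_{ij}|\to\infty$. So $f$ has exactly one critical point on $W$, namely its minimizer. The derivatives of $f$ with respect to $u_i$ and $v_j$ are $\sum_{j:(i,j)\in\Omega}e^{w_{ij}}-a_i$ and $\sum_{i:(i,j)\in\Omega}e^{w_{ij}}-b_j$. Hence $w\in W$ is critical exactly when $(e^{w_{ij}})$, extended by zero, is a plan.

\section{Proof of the Refinements in Section~\ref{sec:main}}
\label{app:constants}

\begin{proof}[Proof of Corollary~\ref{cor:constants}]
(a) For any $Q\in\Pi$ and $0<\theta<1$, the plan $\theta Q+(1-\theta)P^\circ$ is a Sinkhorn plan, so \eqref{eq:comparison} gives $\rho_*\ge\theta^2\tau(M(Q))-(1-\theta^2)$. Letting $\theta\to1$ yields $\rho_*\ge\tau(M(Q))$. Since all Sinkhorn plans lie in $\Pi$, the formula for $\rho_*$ follows, and taking $Q$ to be a worst vertex gives $1-\rho_*\le\delta$.

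By Carath\'eodory's theorem, each point of $\Pi$ is a convex combination of at most $1+\dim\Pi$ vertices \citep{ziegler1995}. So each plan dominates $V/(1+\dim\Pi)$ for some vertex $V$, and \eqref{eq:comparison} gives the lower bound on $1-\rho_*$. By Proposition~\ref{prop:comparison}(a), $\delta>0$ exactly when every vertex has overlap.

(b) Here condition (ii) fails, so the second half of the proof of Theorem~\ref{thm:dichotomy} applies. Take $\theta=1-\varepsilon/4$, for which $2\theta^2-1=1-\varepsilon+\varepsilon^2/8>1-\varepsilon$. The entries of $P$ on $\Omega$ lie between $(\varepsilon/4)\min_\Omega P^\circ_{ij}$ and $\max_i a_i$. Taking logarithms bounds the range of $S$.
\end{proof}

\section{Proof for Section~\ref{sec:schedules}}
\label{app:schedules}

\begin{proof}[Proof of Theorem~\ref{thm:multilayer}]
For a tuple of plans $\mathbf P=(P_1,\dots,P_K)$, write $A(\mathbf P)=M_K(P_K)\cdots M_1(P_1)$. This matrix is row-stochastic, and its $(\alpha,\gamma)$ entry is positive exactly when $\alpha$ reaches $\gamma$ through the supports of the $P_t$. By \eqref{eq:tau}, $\tau(A(\mathbf P))<1$ if these supports have windowed overlap, and $\tau(A(\mathbf P))=1$ otherwise.

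Suppose $P_t\ge\theta_tQ_t$ with $0\le\theta_t\le1$ for each $t$, and set $c=\prod_t\theta_t^2$. Multiplying the inequalities $M_t(P_t)\ge\theta_t^2M_t(Q_t)$ shows that $A(\mathbf P)-cA(\mathbf Q)$ is nonnegative. Its rows sum to $1-c$, so the triangle inequality and \eqref{eq:tau} give
\begin{equation}
\label{eq:product}
  \bigl|\tau(A(\mathbf P))-c\,\tau(A(\mathbf Q))\bigr|\le1-c.
\end{equation}

Assume all face tuples have windowed overlap. Then the minimum $\delta$ of $1-\tau(A(\mathbf V))$ over the finitely many vertex tuples $\mathbf V$ is positive. If $\Pi_t$ has $N_t$ vertices, each $P_t\in\Pi_t$ dominates $1/N_t$ times one of them. So \eqref{eq:product} gives $\tau(A(\mathbf P))\le1-\delta/\prod_tN_t^2$ for every $\mathbf P$.

If a tuple $(F_1,\dots,F_K)$ lacks windowed overlap, choose any $Q_t\in F_t$. Their supports also lack it, so $\tau(A(\mathbf Q))=1$. For $0<\theta<1$, each $P_t=\theta Q_t+(1-\theta)P_t^\circ$ is the Sinkhorn plan of its own logarithm. By \eqref{eq:product}, $\tau(A(\mathbf P))\ge2\theta^{2K}-1$, which can be made arbitrarily close to one.
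\end{proof}

\end{document}
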